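# The Optimal Error of Approximate Formal Feature Attribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Formal feature attribution (FFA) scores a feature by the fraction of abductive explanations (AXp's) that contain it. Yu, Farr, Ignatiev and Stuckey showed that exact FFA is #P-hard even when all contrastive explanations (CXp's) are given and have size two. Their result does not say how well FFA can be approximated. This paper answers that question in the same setting, in terms of the largest number $\Delta$ of CXp's that share a feature. First, it proves that, unless P = NP, the best additive error attainable in polynomial time is $\frac12-(3+o(1))2^{-\Delta}$ as $\Delta\to\infty$. The lower bound holds when the CXp's form a bipartite graph, and the matching algorithm inspects only the CXp's near the feature. In particular, no constant error below the trivial $\frac12$ is attainable in general. Second, some constant error is shown to be NP-hard on bipartite instances with $\Delta=7$. Finally, exact FFA is shown to be #P-hard on planar bipartite instances with $\Delta=3$, whereas the case $\Delta\le2$ is tractable.

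## 1 Introduction

A user who receives a decision from a classifier often wants to know how much each feature mattered. Formal explainability approaches this question through *abductive explanations* (AXp's), the minimal sets of features that force the decision, and *contrastive explanations* (CXp's), the minimal sets of features that can overturn it. The *formal feature attribution* (FFA) of a feature is the share of AXp's in which it occurs (Yu, Ignatiev, and Stuckey 2023; see also Biradar et al. 2023).

The CXp's determine the AXp's, so one may try to obtain FFA from a list of CXp's. Yu et al. (2023) showed that this is #P-hard even when the CXp's are the edges of a graph, in which case the AXp's are its minimal vertex covers. They also developed an anytime heuristic and measured its additive error. Huang and van Bremen (2026) recently proved #P-hardness of two related scores on decision trees. These hardness results concern exact values only.

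The closest results on approximation come from counting complexity. Goldberg, Gysel, and Lapinskas (2016) proved that approximately counting minimal vertex covers of bipartite graphs is as hard as approximating #SAT. By self-reduction, this rules out a fully polynomial approximation scheme for FFA unless NP = RP. Sly and Sun (2012) proved exponential inapproximability of the number of independent sets in 6-regular graphs. After a leaf is attached to every vertex, their result excludes some small, unspecified constant error for FFA on non-bipartite graphs of maximum degree 7. Galanis, Štefankovič, and Vigoda (2020) obtained related hardness for averages in spin systems. None of these results identifies the attainable error. For inference in Bayesian networks, every error below $\frac12$ is hard (Dagum and Luby 1993), but there the reduction can condition on evidence, which FFA does not allow.

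In this paper, we determine the attainable error. Suppose that the CXp's have size two and each feature occurs in at most $\Delta$ of them. Unless P = NP, the optimal polynomial-time error is
$$\tfrac12-(3+o(1))\,2^{-\Delta}.$$
Theorem 1 gives the lower bound and Theorem 2 gives an algorithm with the same constant 3. Under the Exponential Time Hypothesis, the lower bound extends to almost exponential time, so it also limits the guarantees of anytime algorithms. Our second contribution concerns small $\Delta$. Constant error is already hard on bipartite graphs of maximum degree 7 (Theorem 3), and the #P-hardness theorem of Yu et al. holds on planar bipartite graphs of maximum degree 3 (Theorem 4).

## 2 Preliminaries

This section fixes notation and states the known results that the proofs use.

### 2.1 Formal Explainability

Let $\kappa$ be a classifier on features $\mathcal F$, and let $\kappa(\mathbf v)=c$. An *AXp* is a subset-minimal $\mathcal X\subseteq\mathcal F$ such that every point agreeing with $\mathbf v$ on $\mathcal X$ has class $c$. A *CXp* is a subset-minimal $\mathcal Y\subseteq\mathcal F$ such that some point agreeing with $\mathbf v$ outside $\mathcal Y$ has another class. The set $\mathbb A$ of AXp's consists of the minimal hitting sets of the set $\mathbb C$ of CXp's (Ignatiev et al. 2020).

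### 2.2 Formal Feature Attribution

The FFA of feature $i$ is
$$\mathrm{ffa}_\kappa(i,(\mathbf v,c))=\frac{|\{\mathcal X\in\mathbb A: i\in\mathcal X\}|}{|\mathbb A|}.$$
An algorithm has *error* $e$ if its output is always within $e$ of this value. Always answering $\frac12$ has error $\frac12$.

When $\mathbb C$ is the edge set of a graph $G$, we write $\mathrm{ffa}(G,v)$ for the FFA of vertex $v$. Every graph arises in this way, from $\kappa(\mathbf x)=\bigwedge_{ij\in E(G)}(x_i\vee x_j)$ at the all-ones point. This classifier is a thresholded sum of trees of depth two. A single decision tree of quadratic size can also produce the same CXp's (Huang and van Bremen 2026, Lemma 1).

### 2.3 Graph-Related Notation

We write $N(v)$ and $N[v]$ for open and closed neighborhoods, and $\alpha(G)$ for the independence number. A set *dominates* $v$ if it meets $N[v]$. The *trace* of a set on a subgraph is its intersection with the vertex set of that subgraph.

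Minimal vertex covers are the complements of maximal independent sets (MIS's). Let $\mathrm{mis}(G)$ be the number of MIS's, which is 1 for the graph with no vertices. Then
$$1-\mathrm{ffa}(G,v)=\frac{\mathrm{mis}(G-N[v])}{\mathrm{mis}(G)}.\tag{1}$$
Put $G_1=G$ and $G_{j+1}=G_j-N[v_j]$, for arbitrary $v_j\in V(G_j)$, until no vertex remains. Multiplying the instances of (1) gives
$$\mathrm{mis}(G)=\prod_j\bigl(1-\mathrm{ffa}(G_j,v_j)\bigr)^{-1}.\tag{2}$$

We use a gadget of Goldberg, Gysel, and Lapinskas (2016). Attach a new leaf to every vertex of a graph $H$, and join some pairs of vertices of $H$ by *links*, which are new paths of length four. For an independent set $Y$ of $H$, the number of MIS's of the resulting graph with trace $Y$ on $H$ is
$$\prod_{\text{links}}\bigl(2-[\text{both ends are in }Y]\bigr).\tag{3}$$
Indeed, the choice of leaves is forced, and they dominate $V(H)\setminus Y$. The interior of a link has one completion if both ends are in $Y$, and two otherwise.

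### 2.4 The Complexity of Counting and Approximation

Hardness of distinguishing two cases refers to polynomial-time many-one reductions. Hardness of computing or estimating a value refers to polynomial-time Turing reductions. The Exponential Time Hypothesis (ETH) says that 3SAT with $N$ clauses cannot be decided in time $2^{o(N)}$ (Impagliazzo, Paturi, and Zane 2001). We use the following facts.

**(F1)** There are rationals $0<a<b\le1$ and a polynomial-time map from 3CNF formulas $\varphi$ with $N$ clauses to graphs $\Gamma$ of bounded degree with $n\le N(\log N)^{O(1)}$ vertices, such that $\alpha(\Gamma)\ge bn$ if $\varphi$ is satisfiable and $\alpha(\Gamma)\le an$ otherwise (Dinur 2007; Papadimitriou and Yannakakis 1991).

**(F2)** For fixed $\eta>0$ and every $n$, one can construct in polynomial time a bipartite graph with $n$ vertices per side and degrees bounded in terms of $\eta$, in which any two sets of at least $\eta n$ vertices on opposite sides are joined by an edge. This follows from explicit expanders and the mixing lemma (Hoory, Linial, and Wigderson 2006).

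**(F3)** Majority has formulas of logarithmic depth over binary AND and OR that can be constructed in polynomial time (Ajtai, Komlós, and Szemerédi 1983).

**(F4)** For all $s$ and $L$, every sufficiently large family of distinct sets of size at most $s$ contains a *sunflower* with $L$ members, that is, $L$ sets whose pairwise intersections all coincide (Erdős and Rado 1960).

## 3 Approximating Formal Feature Attribution

Section 3.1 encodes satisfiability in the FFA of one vertex and amplifies the resulting gap. Section 3.2 shows that the gap obtained is asymptotically the largest possible.

### 3.1 Nontrivial Approximation is Hard

A *signal* is a graph $H$ with a root $h$ and a designated leaf adjacent to $h$. Because of the leaf, the MIS's of $H$ that avoid $h$ are exactly the MIS's of $H-h$. Define the *value* of the signal by
$$r(H)=\frac{\mathrm{mis}(H-N[h])}{\mathrm{mis}(H-h)},$$
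so that $\mathrm{mis}(H)=(1+r(H))\,\mathrm{mis}(H-h)$. The signal *carries* 1 if $r(H)\ge\frac12$, and *carries* 0 if $r(H)\le\frac1{50}$. It may carry neither.

The *gate* on disjoint signals $H_1,\dots,H_k$ is the signal whose new root is adjacent to their roots and to a new leaf. It is bipartite if all the $H_i$ are. Its value is
$$\prod_{i=1}^k\frac{\mathrm{mis}(H_i-h_i)}{\mathrm{mis}(H_i)}=\prod_{i=1}^k\frac1{1+r(H_i)}.\tag{4}$$
This is the tree recursion of the hard-core model (see Weitz 2006). We use it to restore noisy bits, in the spirit of von Neumann (1956).

Let $\beta(\varphi)$ be 1 if $\varphi$ is satisfiable and 0 otherwise.

**Lemma 1.** *There is a constant $\Delta_1$ such that, from a 3CNF formula $\varphi$ with $N$ clauses, one can compute in polynomial time*

*(a) a list of signals with at most $N(\log N)^{O(1)}$ vertices each, more than half of which carry $\beta(\varphi)$;*

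*(b) a single signal that carries $\beta(\varphi)$.*

*All these signals are bipartite and have maximum degree at most $\Delta_1$.*

*Proof.* (a) Take $\Gamma$ from (F1), and put $\eta=(b-a)/1000$. By taking disjoint copies, assume $n\ge1/\eta$. Identify $V(\Gamma)$ with one side of the graph in (F2). On the other side, keep only a set $O$ of $\lceil(a+b)n/2\rceil$ vertices. Together with the edges of $\Gamma$, this gives a graph $\Lambda$ of bounded degree with at most $2n$ vertices.

We next apply the standard vertex blow-up (see Dyer et al. 2004), with links in place of edges. Put $t=\lceil3/\eta\rceil$. Replace each vertex of $\Lambda$ by a *cloud* of $t$ vertices, each with its own leaf. For every edge of $\Lambda$, join each vertex of one of its clouds to each vertex of the other by $2t$ links. The resulting graph $K$ has bounded degree and size linear in $n$. It is bipartite, with all cloud vertices on one side.

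Choose an MIS of $K$ uniformly. Let $Y$ be its trace on the clouds, and let $S\subseteq V(\Lambda)$ index the clouds that $Y$ meets. By (3), the probability of $Y$ is proportional to the weight $2^{-2tj}$, where $j$ counts the pairs in $Y$ that lie in adjacent clouds.

The total weight is at least $2^{t\alpha(\Lambda)}$, since every subset of the clouds of a maximum independent set has weight 1. A given $S$ spanning $e(S)$ edges accounts for weight at most $2^{t(|S|-2e(S))}$. Hence, except with probability at most $2^{2n-t\eta n}\le2^{-n}$,
$$|S|-2e(S)\ge\alpha(\Lambda)-\eta n.\tag{5}$$

Assume (5). Deleting one end of each edge in $S$ leaves an independent set $S'$ with
$$\alpha(\Lambda)\ge|S'|\ge|S|-e(S)\ge\alpha(\Lambda)-\eta n+e(S).$$
Thus $|S\setminus S'|\le e(S)\le\eta n$ and $|S'|\ge\alpha(\Lambda)-\eta n$. By (F2), $S'$ has fewer than $\eta n$ vertices in at least one of $V(\Gamma)$ and $O$.

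- If $\varphi$ is satisfiable, then $|S'|\ge(b-\eta)n\ge|O|+\eta n$. So $S'$ has at least $\eta n$ vertices in $V(\Gamma)$, and therefore $|S\cap O|\le2\eta n$.
- If $\varphi$ is unsatisfiable, then $|S'|\ge|O|-\eta n\ge\alpha(\Gamma)+\eta n$. So $S'$ has at least $\eta n$ vertices in $O$, and therefore $|S\cap O|\ge|O|-2\eta n$.

Call $o\in O$ *wrong* if $o\in S$ in the satisfiable case, or $o\notin S$ in the unsatisfiable case. The expected fraction of wrong vertices is at most $2\eta n/|O|+2^{-n}\le1/200$. By Markov's inequality, more than half of the vertices of $O$ are wrong with probability at most $1/51$.

For each $o\in O$, form a signal from $K$ by adding a root adjacent to the cloud of $o$ and to a new leaf. Since cloud vertices have leaves, the MIS's of $K$ minus this cloud are exactly the MIS's of $K$ that avoid it. The value of the signal is therefore $\Pr[o\notin S]$, which proves (a).

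(b) Let $\mathrm{NOR}(H,H')$ be the gate on ten copies of $H$ and ten copies of $H'$. If both inputs carry 0, then by (4) its value is at least $1-20/50>\frac12$. If one input carries 1, its value is at most $(2/3)^{10}<\frac1{50}$, whatever the other input is.

Define
$$\begin{aligned}\mathrm{NOT}(H)&=\mathrm{NOR}(H,H),\\ \mathrm{OR}(H,H')&=\mathrm{NOT}(\mathrm{NOR}(H,H')),\\ \mathrm{AND}(H,H')&=\mathrm{NOR}(\mathrm{NOT}(H),\mathrm{NOT}(H')).\end{aligned}$$
Then OR carries 1 if either input does, and carries 0 if both do. The dual statement holds for AND.

Feed the list from (a) into the majority formula (F3). The depth is logarithmic, so the resulting signal has polynomial size, and its degrees are bounded. To see that it is correct, evaluate the Boolean formula with $\beta(\varphi)$ at the inputs that carry $\beta(\varphi)$ and with the opposite bit elsewhere. By induction, every subformula that evaluates to $\beta(\varphi)$ has a signal carrying $\beta(\varphi)$. The whole formula is one of these. ∎

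To *plug* a gate into a vertex $z$ of another graph, called the *host*, identify the gate's designated leaf with $z$. The next lemma shows that this lets $z$ remain undominated within the host, at a cost equal to the value of the gate.

**Lemma 2.** *Plug at most one gate into each host vertex. Let $r_z$ be the value of the gate at $z$, or 0 if there is none. The probability that a uniform MIS of the resulting graph has a given independent trace $S$ on the host is proportional to*
$$\prod_{z\text{ not dominated by }S}r_z.$$

*Proof.* Consider the gate at $z$, with root $h$ and inputs $H_i$. Let $B$ be this gate with $z$ removed, and put $Q=\mathrm{mis}(B-h)=\prod_i\mathrm{mis}(H_i)$. Exactly $r_zQ$ MIS's of $B$ contain $h$. The others are the MIS's of $B-h$ that contain some input root, and by (4) there are $(1-r_z)Q$ of them. So $\mathrm{mis}(B)=Q$.

Given $S$, the gates are completed independently. If $z\in S$, a completion is an MIS of $B-h$, which gives $Q$ choices. If $z$ has a neighbor in $S$, it is an MIS of $B$, which again gives $Q$ choices. Otherwise it is an MIS of $B$ containing $h$, which gives $r_zQ$ choices. A vertex without a gate must be dominated by $S$. ∎

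**Theorem 1.** *For every $\varepsilon>0$ and every sufficiently large fixed $\Delta$, it is NP-hard to distinguish*
$$\mathrm{ffa}(G,v)<(4+\varepsilon)2^{-\Delta}\qquad\text{from}\qquad\mathrm{ffa}(G,v)>1-(2+\varepsilon)2^{-\Delta}$$
*on bipartite graphs of maximum degree at most $\Delta$. Hence attaining error $\frac12-(3+\varepsilon)2^{-\Delta}$ on these graphs is NP-hard. Under ETH, this error cannot be attained in time $2^{O(|V(G)|^{1-\delta})}$ for any $\delta>0$.*

*Proof.* Let $F_9$ be the signal from Lemma 1(b). For $k\ge10$, let $F_k$ be the gate on $k$ copies of $F_{k-1}$. Put $\gamma_9=1/50$, and $\gamma_k=(2/3)^k$ for $k\ge10$. By (4) and induction:

- if $F_{k-1}$ carries 1, then $r(F_k)\le\gamma_k<\frac1{50}$;
- if $F_{k-1}$ carries 0, then $r(F_{k-1})\le\gamma_{k-1}$, so $1\ge r(F_k)\ge1-k\gamma_{k-1}\ge\frac12$.

Thus $F_{\Delta-2}$ and $F_{\Delta-1}$ carry opposite bits, and the parity of $\Delta$ tells us which one carries $\beta(\varphi)$. Let $p$ be the value of that gate and $q$ the value of the other. Then
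$$|p-\beta(\varphi)|,\ |q-(1-\beta(\varphi))|\ \le\ \Delta(2/3)^{\Delta-3}=o(1/\Delta).\tag{6}$$
For large $\Delta$, both gates have maximum degree at most $\Delta$. For fixed $\Delta$, they are only a constant factor larger than $F_9$.

As host, take the complete bipartite graph with sides $U$ and $X\cup\{v\}$, where $|U|=d$ and $|X|=s$. Plug a copy of the gate of value $p$ into each vertex of $U$, and a copy of the gate of value $q$ into each vertex of $X$. Call the result $G$.

Apply Lemma 2. A trace containing $v$ consists of $v$ and any subset of $X$, so these traces have total weight $(1+q)^s$. Every other trace must dominate $v$, so it is a nonempty subset of $U$. These traces have total weight $(1+p)^d-p^d$. Therefore
$$\mathrm{ffa}(G,v)=\frac{(1+p)^d-p^d}{(1+p)^d-p^d+(1+q)^s}.\tag{7}$$

Choose $d=\Delta-1$ and $s=\Delta-2$. Then $G$ is bipartite with maximum degree $\Delta$. By (6), the following estimates hold as $\Delta\to\infty$, uniformly in $\varphi$.

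- If $\beta(\varphi)=0$, the numerator of (7) is $1+o(1)$ and $(1+q)^s=(1-o(1))2^{\Delta-2}$. So $\mathrm{ffa}(G,v)=(4+o(1))2^{-\Delta}$.
- If $\beta(\varphi)=1$, the numerator is $(1-o(1))2^{\Delta-1}$ and $(1+q)^s=1+o(1)$. So $1-\mathrm{ffa}(G,v)=(2+o(1))2^{-\Delta}$.

This proves the gap. An estimate with error $\frac12-(3+\varepsilon)2^{-\Delta}$ is below $\frac12+2^{-\Delta}$ in the first case and above it in the second.

For the last claim, run the construction on each signal of Lemma 1(a) and take the majority of the answers. Each graph has at most $N(\log N)^{O(1)}$ vertices, so an algorithm with the stated running time would decide $\varphi$ in time $2^{o(N)}$. ∎

### 3.2 A Local Estimate is Optimal

Let $k(v)$ be the number of distinct sets $N(u)$ with $u\in N(v)$. We show that this one parameter suffices to match Theorem 1. The main tool is the following observation, whose one-vertex form is familiar from MIS enumeration (Tsukiyama et al. 1977).

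**Lemma 3.** *Fix an induced subgraph $R$ of $G$. If $J$ is an MIS of $R$ and $I$ is an independent set of $G$, then $J$ is determined by $I$ and $T=J\setminus I$.*

*Proof.* A vertex of $I\cap J$ has no neighbor in $T$. A vertex of $(I\cap V(R))\setminus J$ has a neighbor in $J$, and that neighbor lies outside $I$, hence in $T$. So $J$ consists of $T$ and the vertices of $I\cap V(R)$ that have no neighbor in $T$. ∎

As a first application, map each MIS $J$ of $G$ to an MIS $I\supseteq(J\setminus N(v))\cup\{v\}$. Then $J\setminus I=J\cap N(v)$. Vertices with equal neighborhoods belong to the same MIS's, so this set takes at most $2^{k(v)}$ values. By Lemma 3,
$$\mathrm{ffa}(G,v)\le1-2^{-k(v)}.\tag{8}$$

The next lemma supplies a lower bound that improves in the two cases where (8) is weakest.

**Lemma 4.** *Let $G$ have maximum degree at most $\Delta$, let $v$ be non-isolated, and put*
$$\rho=2^{\Delta-1}\frac{\mathrm{ffa}(G,v)}{1-\mathrm{ffa}(G,v)}.$$
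*Then $\rho\ge1$. Moreover, $\rho\ge2-o(1)$ if $k(v)=\Delta-1$, and $\rho\ge3-o(1)$ if $k(v)=\Delta$. The $o(1)$ terms depend only on $\Delta$.*

*Proof.* Put $D=\Delta-1$, $U=N(v)$ and $R=G-N[v]$. For $u\in U$, put $X_u=N(u)\cap V(R)$, so that $|X_u|\le D$. Let $\mathcal I_u$ be the family of MIS's of $G$ that contain $u$. For any family $\mathcal B$ of MIS's of $G$, write $\mu(\mathcal B)=2^D|\mathcal B|/\mathrm{mis}(R)$. By (1), $\rho=\mu(\bigcup_{u\in U}\mathcal I_u)$.

Let $J$ be a uniform MIS of $R$. For each $u\in U$, fix an extension $f_u(J)\in\mathcal I_u$ of $(J\setminus X_u)\cup\{u\}$. It avoids $X_u$, and $J\setminus f_u(J)=J\cap X_u$. Lemma 3 gives the following counting rule.

> (∗) Suppose that each $J$ in an event $\mathcal E$ is assigned a vertex $u=u(J)$ with $f_u(J)\in\mathcal B$, and that the sets $J\cap X_{u(J)}$ take at most $2^{D-j}$ values. Then $\mu(\mathcal B)\ge2^j\Pr[\mathcal E]$.

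In particular, $\rho\ge\mu(\mathcal I_u)\ge2^{D-|X_u|}\ge1$.

From now on we may assume $\rho\le3$ and $k(v)\ge\Delta-1$. Every $X_u$ then has size $D-1$ or $D$. The set $U$ is independent, since adjacent $u,u'\in U$ would give disjoint families $\mathcal I_u,\mathcal I_{u'}$, each with $\mu\ge2$. So there are $k(v)$ distinct sets $X_u$. Rule (∗) also gives
$$\Pr[J\cap Y=Y_0]\le3\cdot2^{-|Y|}\qquad\text{for }Y_0\subseteq Y\subseteq X_u.\tag{9}$$
Fix an integer $L\ge2$, and let $\Delta$ be sufficiently large in terms of $L$.

*Step 1: the intersection of any nonempty family of sets $X_u$ equals the intersection of at most 15 of them.* Take a minimal nonempty subfamily $X_{u_1},\dots,X_{u_t}$ with the same intersection, and suppose that $t\ge16$. By minimality, there are vertices $x_1,\dots,x_t$ such that $x_i\in X_{u_j}$ exactly when $i\ne j$. If $x_i\in J$, then $f_{u_i}(J)$ contains $x_i$ and no other $x_j$. These images are disjoint for different $i$, so (∗) gives $\rho\ge\sum_i\Pr[x_i\in J]$.

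Split $x_2,\dots,x_{16}\in X_{u_1}$ into five triples. By (9), $J$ meets each triple with probability at least $5/8$. Hence $\rho\ge25/8$, a contradiction.

*Step 2: very different sets contribute separately.* Suppose that $u\in U$ and $W\subseteq U$ satisfy $|X_w\setminus X_u|\ge L$ for all $w\in W$. By (9), $J$ meets all the sets $X_w\setminus X_u$ with probability at least $1-3|W|2^{-L}$. In that event, $f_u(J)$ contains a neighbor of every $w\in W$. So (∗) gives
$$\mu\Bigl(\mathcal I_u\setminus\bigcup_{w\in W}\mathcal I_w\Bigr)\ge1-3|W|2^{-L}.\tag{10}$$
Call $u$ and $w$ *far* if both $X_u\setminus X_w$ and $X_w\setminus X_u$ have size at least $L$. If three vertices are pairwise far, then (10) gives
$$\rho\ge3(1-6\cdot2^{-L}).\tag{11}$$
In the remaining steps, assume that there are no three such vertices.

*Step 3: finding a sunflower.* A maximal set of pairwise far vertices has at most two members. So there is a vertex $u_0$ such that the set $W_0$ of vertices not far from $u_0$ provides at least $(\Delta-1)/2$ distinct sets $X_w$. The sizes of these sets differ by at most one, so $|X_{u_0}\setminus X_w|\le L$ for all $w\in W_0$.

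By Step 1, $C_0=\bigcap_{w\in W_0}X_w$ has size at least $D-1-15L$. The sets $X_w\setminus C_0$, for $w\in W_0$, therefore have size at most $15L+1$. Use (F4) to find a sunflower of $L+1$ distinct sets among them. At most one member equals the common intersection, so we can keep $L$ members that do not. This gives a set $W$ of $L$ vertices and a set $C\supseteq C_0$ with
$$X_w=C\cup P_w\qquad(w\in W),$$
where the petals $P_w$ are nonempty, pairwise disjoint and disjoint from $C$. In particular, $|C|\le D-1$.

*Step 4: the sunflower contributes almost 2.* Put $\mathcal B=\bigcup_{w\in W}\mathcal I_w$, and let $\theta$ be the probability that $J$ meets every petal. If $J$ misses $P_w$, then $J\cap X_w\subseteq C$. So (∗) gives $\mu(\mathcal B)\ge2(1-\theta)$.

If $J$ meets every petal, then $P_w$ is the only petal that $f_w(J)$ misses. These images are disjoint for different $w$, so (∗) gives $\mu(\mathcal B)\ge L\theta$. The two bounds imply
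$$\rho\ge\mu(\mathcal B)\ge\frac{2L}{L+2}.\tag{12}$$

*Step 5: the case $k(v)=\Delta$.* Now $|U|=\Delta$. A vertex of $\bigcap_{u\in U}X_u$ has all its neighbors in $U$, so it is isolated in $R$ and belongs to every $J$. By (9), there is at most one such vertex. Step 1 then provides $u\in U$ with $|C\setminus X_u|\ge(|C|-1)/15\ge L$. Adding (10), for this $u$ and $W$, to the bound on $\mu(\mathcal B)$ gives
$$\rho\ge\frac{2L}{L+2}+1-3L2^{-L}.\tag{13}$$

Since $L$ can be arbitrarily large, (11)–(13) prove the lemma. ∎

**Theorem 2.** *On graphs of maximum degree at most $\Delta$, the value $\mathrm{ffa}(G,v)$ can be estimated with error at most $\frac12-(3-o(1))2^{-\Delta}$ from $k(v)$ alone.*

*Proof.* If $k(v)=0$, output the exact value 0. Otherwise put $\tau=2^{-\Delta}$. We have $\mathrm{ffa}(G,v)=2\rho\tau/(1+2\rho\tau)$, which increases with $\rho$. Lemma 4 and (8) give the following bounds.

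| Case | Lower bound | Upper bound | Output |
|---|---|---|---|
| $1\le k(v)\le\Delta-2$ | $(2-o(1))\tau$ | $1-4\tau$ | $\frac12-\tau$ |
| $k(v)=\Delta-1$ | $(4-o(1))\tau$ | $1-2\tau$ | $\frac12+\tau$ |
| $k(v)=\Delta$ | $(6-o(1))\tau$ | $1-\tau$ | $\frac12+2\tau$ |

In each row, the output is within $\frac12-(3-o(1))\tau$ of both bounds. ∎

**Corollary 1.** *Suppose that all CXp's are given, that they have size two, and that each feature occurs in at most $\Delta$ of them. Unless P = NP, the infimum of the errors with which FFA can be estimated in polynomial time is*
$$\tfrac12-(3+o(1))\,2^{-\Delta}\qquad(\Delta\to\infty).$$
*Without a bound on $\Delta$, it is exactly $\frac12$.*

**Remark.** If only the queried feature is restricted, to exactly $d\ge1$ CXp's, then the threshold is exactly $\frac12-2^{-d-1}$ for every $d$. By (8), the constant answer $(1-2^{-d})/2$ attains this error. Conversely, fix $d$ in (7), and take $s$ and then $\Delta$ large. The two cases come arbitrarily close to 0 and $1-2^{-d}$.

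**Remark.** Yu et al. (2023) measure error by the Manhattan distance over all features. Attaining Manhattan error $(\frac12-\varepsilon)|\mathcal F|$ is also NP-hard, for every fixed $0<\varepsilon<\frac12$. Given $(G,v)$, add $\lceil|V(G)|/\varepsilon\rceil$ vertices with neighborhood $N(v)$. Each has FFA equal to $\mathrm{ffa}(G,v)$. The average of their estimates has error at most $(\frac12-\varepsilon)(1+\varepsilon)\le\frac12-\frac\varepsilon2$, so Theorem 1 applies.

## 4 Formal Feature Attribution at Small Degrees

Theorem 1 requires a large degree bound, which we have not made explicit. This section gives hardness results for small explicit degrees.

### 4.1 Constant Error is Hard at Degree Seven

We follow the reduction of Sly and Sun (2012), using links between gadgets to keep the graph bipartite. Two known results are needed.

First, for some $\xi>0$, it is NP-hard to estimate within $\xi n$ the maximum cut of an $n$-vertex graph of maximum degree 3 (Berman and Karpinski 1999).

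Second, there are constants $0<q_-<q_+<1$ with the following property (Sly 2010; in the balanced form of Cai et al. 2016, Definitions 6–7 and Lemma 8). For each $t$, there is a bipartite graph $B_t$ of maximum degree at most 6, with $t$ *terminals* of degree at most 5 on each side. For a uniform independent set of $B_t$, not necessarily maximal, every trace on the terminals has probability within a factor 2 of its probability under $\frac12(Q_++Q_-)$. Here $Q_\pm$ includes terminals independently, with probability $q_\pm$ on the left and $q_\mp$ on the right.

**Theorem 3.** *There is a constant $\varepsilon_0>0$ such that estimating $\mathrm{ffa}(G,v)$ with error $\varepsilon_0$ is NP-hard on bipartite graphs of maximum degree at most 7.*

*Proof.* Let $\Gamma$ have maximum degree 3, with $n$ vertices and $m$ edges, and let $j$ be a constant chosen below. Take a copy of $B_{3j}$ for each vertex of $\Gamma$, and attach a leaf to every vertex of every copy. For each edge of $\Gamma$, join the two copies by $j$ links between left terminals and $j$ links between right terminals, using each terminal at most once. The resulting graph $G$ is bipartite, has maximum degree at most 7, and has $O(n)$ vertices.

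Put
$$\lambda_0=(2-q_+^2)(2-q_-^2),\qquad\lambda_1=(2-q_+q_-)^2,$$
so that $\lambda_1-\lambda_0=2(q_+-q_-)^2>0$. Assign a sign to each copy and draw its terminals from the corresponding $Q_\pm$. If the signs cut $c$ edges of $\Gamma$, then the expectation of (3) is $\lambda_0^{j(m-c)}\lambda_1^{jc}$.

The average over the $2^n$ assignments is within a factor $2^n$ of the largest term. Passing to the true terminal distributions costs another factor of at most $2^n$. Hence, if $B_{3j}$ has $Z$ independent sets,
$$\Bigl|\log_2\mathrm{mis}(G)-n\log_2Z-jm\log_2\lambda_0-j\log_2\tfrac{\lambda_1}{\lambda_0}\cdot\mathrm{maxcut}(\Gamma)\Bigr|\le2n.$$

Choose $j$ with $3/(j\log_2(\lambda_1/\lambda_0))<\xi/2$. An estimate of $\log_2\mathrm{mis}(G)$ within $n$ then gives the maximum cut within $\xi n$, even after the constants are replaced by sufficiently close fixed rationals.

The product (2) has $O(n)$ factors. Each concerns an induced subgraph of $G$, where $1-\mathrm{ffa}\ge2^{-7}$ by (8). A sufficiently small constant error in each FFA value therefore gives the required estimate. ∎

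### 4.2 Exact Attribution is Hard at Degree Three

Vadhan (2001) proved that counting minimal vertex covers is #P-hard on planar bipartite graphs of bounded degree. Counting all vertex covers, or equivalently all independent sets, is #P-hard on 3-regular planar bipartite graphs (Xia, Zhang, and Zhao 2007). Attaching leaves transfers the latter result to minimal covers at degree 4. We reach degree 3 by interpolation along a recurrence, a method used in both papers.

**Theorem 4.** *Determining $\mathrm{ffa}(G,v)$ is #P-hard on planar bipartite graphs of maximum degree at most 3. It takes polynomial time on graphs of maximum degree at most 2.*

*Proof.* The second claim follows from (1) by dynamic programming on paths and cycles. For the first, the graph class is closed under taking induced subgraphs, so by (2) it suffices to show that computing $\mathrm{mis}$ on it is #P-hard.

Let $\Gamma$ be 3-regular and planar, with $m$ edges. Obtain $H$ by replacing each edge $xx'$ with a path $x,y,z,y',x'$, and call $z$ a *middle* vertex. For $\ell\ge2$, obtain $H_\ell$ by joining each middle vertex to one end of a new path on $\ell$ vertices. Then $H_\ell$ is planar and bipartite, with maximum degree 3.

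Consider the independent sets $S$ of $H$ that dominate all non-middle vertices. Give $S$ the monomial $A^iB^jC^k$, where $i$ middle vertices are undominated, $j$ are in $S$, and $k$ have a neighbor in $S$. The sum $\Phi(A,B,C)$ of these monomials is homogeneous of degree $m$.

We claim that $\Phi(0,0,1)$ is the number of independent sets of $\Gamma$. If $S$ contains no middle vertex, then on each subdivided edge $y\in S$ exactly when $x\notin S$, and likewise for $y'$ and $x'$. Every subset of $V(\Gamma)$ thus extends to exactly one such $S$. The vertex $z$ has a neighbor in $S$ exactly when $x$ and $x'$ are not both chosen, which proves the claim.

Let $p_\ell$ be the number of MIS's of the path on $\ell$ vertices. Then $p_0=p_1=1$, $p_2=2$ and $p_\ell=p_{\ell-2}+p_{\ell-3}$. In the three cases above, the path attached to a middle vertex has $p_{\ell-2}$, $p_{\ell-1}$ and $p_\ell$ completions, respectively. Therefore
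$$\mathrm{mis}(H_\ell)=\Phi(p_{\ell-2},p_{\ell-1},p_\ell).\tag{14}$$
It remains to show that these equations, for $2\le\ell\le\binom{m+2}2+1$, determine $\Phi$.

Let $\theta_1>1$ be the real root of the irreducible polynomial $x^3-x-1$. Its other roots $\theta_2,\theta_3$ have modulus $\theta_1^{-1/2}$. By the recurrence, there is a linear map $T$ with
$$(p_{\ell-2},p_{\ell-1},p_\ell)=T(\theta_1^\ell,\theta_2^\ell,\theta_3^\ell).$$
It is invertible, because its image contains the linearly independent vectors $(1,1,2)$, $(1,2,2)$ and $(2,2,3)$. So (14) is a Vandermonde system for the coefficients of $\Phi\circ T$, with nonzero nodes $\theta_1^i\theta_2^j\theta_3^k$ for $i+j+k=m$.

These nodes are distinct. Suppose that $\theta_1^{e_1}\theta_2^{e_2}\theta_3^{e_3}=1$ for integers with $e_1+e_2+e_3=0$. Taking absolute values gives $e_1=0$. The Galois group acts transitively on the roots, so the same argument gives $e_2=e_3=0$.

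Thus (14), read as an integer linear system in the coefficients of $\Phi$, has a unique solution. Its entries have polynomially many bits, so we obtain $\Phi(0,0,1)$ in polynomial time. ∎

**Corollary 2.** *Exact FFA remains #P-hard when the given CXp's form a planar bipartite graph and each feature occurs in at most three of them.*

**Remark.** The proof does not use the two-copy construction of Yu et al. (2023). In their December 2023 preprint, that construction is said to have $y(x+y)$ minimal covers containing the distinguished vertex. For an endpoint of the three-vertex path, the formula gives 2 and the true number is 4. Their theorem is nevertheless correct, and follows from Theorem 4.

## 5 Conclusions

A complete list of CXp's does not allow FFA to be estimated efficiently with any constant error below $\frac12$, unless P = NP. For CXp's of size two with at most $\Delta$ per feature, the best possible improvement over the answer $\frac12$ is $(3+o(1))2^{-\Delta}$, and a local rule achieves it. Useful error guarantees for anytime FFA algorithms must therefore rely on further structure of the instance.

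The results leave open whether arbitrarily small constant error is attainable for $3\le\Delta\le6$, or when the CXp's form a planar graph.

## References

Ajtai, M.; Komlós, J.; and Szemerédi, E. 1983. Sorting in $c\log n$ parallel steps. *Combinatorica*, 3(1): 1–19.

Berman, P.; and Karpinski, M. 1999. On some tighter inapproximability results. In *ICALP*, 200–209.

Biradar, G.; Izza, Y.; Lobo, E.; Viswanathan, V.; and Zick, Y. 2023. Axiomatic aggregations of abductive explanations. arXiv:2310.03131.

Cai, J.-Y.; Galanis, A.; Goldberg, L. A.; Guo, H.; Jerrum, M.; Štefankovič, D.; and Vigoda, E. 2016. #BIS-hardness for 2-spin systems on bipartite bounded degree graphs in the tree non-uniqueness region. *J. Comput. Syst. Sci.*, 82. Numbering as in arXiv:1311.4451.

Dagum, P.; and Luby, M. 1993. Approximating probabilistic inference in Bayesian belief networks is NP-hard. *Artif. Intell.*, 60(1): 141–153.

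Dinur, I. 2007. The PCP theorem by gap amplification. *J. ACM*, 54(3): 12.

Dyer, M.; Goldberg, L. A.; Greenhill, C.; and Jerrum, M. 2004. The relative complexity of approximate counting problems. *Algorithmica*, 38(3): 471–500.

Erdős, P.; and Rado, R. 1960. Intersection theorems for systems of sets. *J. London Math. Soc.*, 35: 85–90.

Galanis, A.; Štefankovič, D.; and Vigoda, E. 2020. The complexity of approximating averages on bounded-degree graphs. arXiv:2004.09238.

Goldberg, L. A.; Gysel, R.; and Lapinskas, J. 2016. Approximately counting locally-optimal structures. *J. Comput. Syst. Sci.*, 82. arXiv:1411.6829.

Hoory, S.; Linial, N.; and Wigderson, A. 2006. Expander graphs and their applications. *Bull. Amer. Math. Soc.*, 43(4): 439–561.

Huang, X.; and van Bremen, T. 2026. Quantifying feature criticality in decision trees: Complexity and algorithms. arXiv:2612.12674.

Ignatiev, A.; Narodytska, N.; Asher, N.; and Marques-Silva, J. 2020. From contrastive to abductive explanations and back again. In *AIxIA*, 335–355.

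Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63(4): 512–530.

Papadimitriou, C. H.; and Yannakakis, M. 1991. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 43(3): 425–440.

Sly, A. 2010. Computational transition at the uniqueness threshold. In *FOCS*. arXiv:1005.5584.

Sly, A.; and Sun, N. 2012. The computational hardness of counting in two-spin models on $d$-regular graphs. In *FOCS*. arXiv:1203.2602.

Tsukiyama, S.; Ide, M.; Ariyoshi, H.; and Shirakawa, I. 1977. A new algorithm for generating all the maximal independent sets. *SIAM J. Comput.*, 6(3): 505–517.

Vadhan, S. 2001. The complexity of counting in sparse, regular, and planar graphs. *SIAM J. Comput.*, 31(2): 398–427.

von Neumann, J. 1956. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, 43–98.

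Weitz, D. 2006. Counting independent sets up to the tree threshold. In *STOC*, 140–149.

Xia, M.; Zhang, P.; and Zhao, W. 2007. Computational complexity of counting problems on 3-regular planar graphs. *Theor. Comput. Sci.*, 384(1): 111–125.

Yu, J.; Farr, G.; Ignatiev, A.; and Stuckey, P. J. 2023. Anytime approximate formal feature attribution. arXiv:2312.06973. Conference version in *SAT 2024*, LIPIcs 305, 30:1–30:23.

Yu, J.; Ignatiev, A.; and Stuckey, P. J. 2023. On formal feature attribution and its approximation. arXiv:2307.03380.
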